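# Structure Identifiability of NDSs of Arbitrary Size with Rank Deficient Subsystems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhou proved that the interconnections of a linear networked dynamic system (NDS) are identifiable when two transfer function matrices of every subsystem have, respectively, full normal column rank and full normal row rank. This paper keeps either one of these hypotheses and replaces the other by a necessary and sufficient condition. The condition uses only subsystem data. It characterizes the finite families of subsystems from which every NDS that can be assembled, with repetitions allowed and interconnections unconstrained, is identifiable. Under the remaining rank hypothesis this property is decidable, and it suffices to examine NDSs whose size is bounded by a computable, though not explicit, function of the subsystem dimensions. An explicit sufficient rank test and an explicit obstruction are also given. When both hypotheses are dropped, the property is undecidable and no such bound exists. In that generality, identifiability of one given NDS is complete for the universal theory of the reals, and is not a generic property of the subsystem parameters.

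## I. Introduction

The interactions among the subsystems of a networked dynamic system (NDS) often have to be estimated from external measurements. This is possible only when different interactions give different input-output behaviors. A designer would like to secure this through the choice of subsystems, before knowing how many will be used or how they will be connected.

Zhou [1, Theorem 2] gave a condition of this kind. Suppose that in each subsystem the transfer function matrix (TFM) $G_{yv}$ from internal inputs to external outputs has full normal column rank (FNCR), and the TFM $G_{zu}$ from external inputs to internal outputs has full normal row rank (FNRR). Then the subsystem connection matrix (SCM) is identifiable. Exact pairwise tests are also obtained in [1] when the internal TFM $G_{zv}$ vanishes, or is a suitable factor of both $G_{yv}$ and $G_{zu}$. That paper asks for a scalable exact condition without such assumptions, and conjectures that structure identifiability is generic.

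For subsystems coupled through their outputs, van Waarde, Tesi and Camlibel [2] give an exact test at a prescribed SCM when all outputs are measured, and a pairwise test when all inputs are also excited. They also settle homogeneous single-input single-output networks. Zhou and Yin [3] give rank tests at a prescribed SCM for descriptor subsystems. Zhou, Mu, Li and Huang [4] remove the rank assumptions by means of a bilinear matrix equality, which can be verified in principle for low dimensional systems. Outside the special cases just mentioned, these tests concern one network of a fixed size, and so cannot certify a choice of subsystems for networks of all sizes.

This paper proves the following.

- If one of Zhou's two hypotheses holds, a chain of subspaces computed from the subsystems determines exactly whether all NDSs built from them are identifiable. It suffices to check NDSs of bounded size, and the property is decidable (Theorem 1).
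- The other hypothesis can be replaced by a strictly weaker explicit rank test (Corollary 1). For a class of subsystems that includes state coupled ones, it can fail only in a bounded number of subsystems of an identifiable NDS (Corollary 2).
- If both hypotheses are dropped, no algorithm decides the property. A given NDS then admits no exact polynomial time test unless P = NP, and the genericity conjecture is false (Theorem 2 and Corollary 3).

Throughout, the SCM is unconstrained apart from well-posedness, and identifiability is required at every SCM, as in Definition 1 of [1].

Section II gives the model and the known results used later. Section III treats NDSs with one rank hypothesis, and Section IV those with none. Section V gives an example, and Section VI lists the remaining questions. The longer proofs are in the appendix.

We write $\mathbb R[t]$, $\mathbb R(t)$ and $\mathbb R[[t]]$ for the real polynomials, rational functions and formal power series. The polynomials of degree at most $D$ form the space $\mathcal P_D$. For a vector $w$ of functions, $\langle w\rangle$ is the real span of its entries, and $\mathbb R$ also denotes the constant functions. The symbol $\mathrm{col}$ stacks vectors, and FCR means full column rank.

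## II. Problem Description and Some Preliminaries

A *library* is a finite family of subsystems $\Sigma_1,\dots,\Sigma_N$ of the form

$$
\begin{bmatrix}\delta(x_i)\\ z_i\\ y_i\end{bmatrix}=
\begin{bmatrix}A_{xx}(i)&A_{xv}(i)&B_x(i)\\ A_{zx}(i)&A_{zv}(i)&B_z(i)\\ C_x(i)&C_v(i)&D_u(i)\end{bmatrix}
\begin{bmatrix}x_i\\ v_i\\ u_i\end{bmatrix}.
$$

Here $\delta$ is the time derivative or the forward shift. The signals $u_i,y_i$ are external, while $v_i,z_i$ are internal and have positive dimensions. Put $m_i=\dim v_i+\dim z_i$, and let $d$ be an upper bound for all $m_i$ and all $\dim x_i$. The four TFMs of $\Sigma_i$ are $G_{yu}(\lambda,i)$, $G_{yv}(\lambda,i)$, $G_{zu}(\lambda,i)$ and $G_{zv}(\lambda,i)$.

An *NDS over the library* is a finite list of its members, with repetitions allowed, connected by $v=\Phi z$. Signals without an index are stacked over the list, and matrices without an index are the corresponding block diagonal ones. The SCM $\Phi$ is any real matrix that is *well-posed*, meaning that $I-\Phi A_{zv}$ is invertible. The TFM of the NDS is

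$$H(\lambda,\Phi)=G_{yu}+G_{yv}\Phi(I-G_{zv}\Phi)^{-1}G_{zu}.$$

**Definition 1.** An NDS is *identifiable* if $\Phi\mapsto H(\cdot,\Phi)$ is injective on the well-posed SCMs. A library is *universally identifiable* if every NDS over it is identifiable.

By [1, Theorem 1], the first notion is the structure identifiability of [1]. Zhou's theorem says that the two rank hypotheses imply universal identifiability. We use the following identity from its proof:

$$H(\lambda,\Phi_1)-H(\lambda,\Phi_2)=G_{yv}(I-\Phi_2G_{zv})^{-1}(\Phi_1-\Phi_2)(I-G_{zv}\Phi_1)^{-1}G_{zu}.\tag{1}$$

Besides standard commutative algebra [5], three known results are needed.

**Lemma 1** (Forney [6]). Every subspace of $\mathbb R(t)^m$ has a polynomial basis $W(t)$, called minimal, with the following properties. The matrix $W$ has a polynomial left inverse. The leading coefficients of its columns are linearly independent. No polynomial basis has a smaller maximal column degree.

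**Lemma 2** (Ax–Kochen–Ershov, see [7]). An extension of Henselian valued fields of residue characteristic zero is elementary if the extensions of the residue fields and of the ordered value groups are elementary.

**Lemma 3** (Bridson and Wilton [8]). No algorithm decides whether a finitely presented group has a nontrivial finite quotient. Since finitely generated linear groups are residually finite, such a quotient exists exactly when the group has a nontrivial finite dimensional real representation.

## III. NDS Structure Identifiability

The internal signals of $\Sigma_i$ that are invisible at its external output form the space

$$\mathcal H_i=\{\,w=\mathrm{col}\{v,z\}\in\mathbb R(\lambda)^{m_i}:\ G_{yv}(\lambda,i)v=0,\ z=G_{zv}(\lambda,i)v\,\}.$$

For such a vector, or a stack of them, put

$$\Pi_1w=z-A_{zv}v,\qquad \Pi_2w=z.$$

The two maps coincide when $A_{zv}=0$.

A *witness* for an NDS is a nonzero stack $w$, with one block from the appropriate $\mathcal H_i$ for each subsystem in the list, such that

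$$\langle w\rangle\subseteq\mathbb R+\langle\Pi_jw\rangle,\qquad j=1,2.\tag{2}$$

The next lemma eliminates the SCM from a constant kernel condition of the kind used in [2], [3].

**Lemma 4.** An NDS with a witness is unidentifiable. The converse holds if $G_{zu}$ is of FNRR.

*Proof.* Let $w$ be a witness. Consider the linear space of real matrix pairs $(S,T)$, with $S$ square, for which $Sv-Tz$ is constant. By (2) it contains a pair $(I,\Psi')$ and a pair $(I+\Psi A_{zv},\Psi)$. Thus neither $\det S$ nor $\det(S-TA_{zv})$ vanishes identically on this space, and some pair makes both nonzero.

For that pair, $\Phi_2=S^{-1}T$ is well-posed and $c=(I-\Phi_2G_{zv})v$ is a nonzero constant vector. Add a small nonzero multiple of $c$ to one column of $\Phi_2$ to obtain a well-posed $\Phi_1$. Since $G_{yv}v=0$, the right side of (1) vanishes.

Conversely, suppose that (1) vanishes and $G_{zu}$ is of FNRR. Let $c$ be a nonzero column of $\Phi_1-\Phi_2$, and put $v=(I-\Phi_2G_{zv})^{-1}c$ and $z=G_{zv}v$. Then $G_{yv}v=0$, and

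$$v=\Phi_2z+c,\qquad (I-\Phi_2A_{zv})v=\Phi_2\Pi_1w+c.$$

These equalities give (2). ◇

A witness may depend on $\lambda$ only through some rational function, so changes of variable have to be allowed. A *frequency variable* is a function $\mu=a(\lambda)/b(\lambda)$ with $a,b$ real and coprime, $a$ monic, and $\deg\mu:=\deg a>\deg b$. Put

$$\mathcal H_i^\mu=\mathcal H_i\cap\mathbb R(\mu)^{m_i}.$$

Call $\mu$ *admissible* if, for each $j=1,2$, the map $\Pi_j$ is nonzero on some $\mathcal H_i^\mu$.

**Lemma 5.** The space $\mathcal H_i^\mu$ is the kernel of a polynomial matrix in $\mu$ with degree at most $d$ and at most $d$ rows. It has a polynomial basis of degree at most $d^2$. If $\deg\mu>d$, it is spanned by constant vectors.

*Proof.* The space $\mathcal H_i$ is the kernel of

$$M_i(\lambda)=\det(\lambda I-A_{xx}(i))\begin{bmatrix}G_{yv}(\lambda,i)&0\\ G_{zv}(\lambda,i)&-I\end{bmatrix},$$

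a polynomial matrix of degree at most $d$. Let $k=\deg\mu$. Replacing $\lambda^k$ by $\lambda^k-a(\lambda)+\mu b(\lambda)$ lowers the degree in $\lambda$ and does not raise the total degree in $(\lambda,\mu)$. Hence $M_i=\sum_{l<k}\lambda^lM_{il}(\mu)$ with $\deg M_{il}\le d$, and the $M_{il}$ are constant if $k>d$.

Since $1,\dots,\lambda^{k-1}$ is a basis of $\mathbb R(\lambda)$ over $\mathbb R(\mu)$, the space $\mathcal H_i^\mu$ is the common kernel of the $M_{il}$. Keep a maximal independent set of rows. Cramer's rule then gives the basis. ◇

A value $\omega\in\mathbb C\cup\{\infty\}$ of $\mu$ is a *hidden zero of type $j$* if $(\Pi_jw)(\omega)=0$ for every $i$ and every $w\in\mathcal H_i^\mu$ without a pole at $\omega$. Since $G_{zv}-A_{zv}$ is strictly proper, $\infty$ is always a hidden zero of type 1.

**Lemma 6.** A witness with entries in $\mathbb R(\mu)$ has no pole at a hidden zero.

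*Proof.* Suppose that $w$ has pole order $k>0$ at a hidden zero $\omega$ of type $j$. Multiply $w$ by a function in $\mathbb R(\mu)$ with a zero of order $k$ at $\omega$, and apply the definition to each block. This shows that $\Pi_jw$ has pole order less than $k$, which contradicts (2). ◇

Let $\mu$ be admissible, so that there are finitely many hidden zeros. Choose a real $\mu_0$ that is not one of them, and use the coordinate $t=1/(\mu-\mu_0)$. The degree bounds of Lemma 5 also hold in $t$. Introduce the following objects.

- $M_i^\mu(t)$ is the kernel matrix of Lemma 5, and $W_i(t)$ is a minimal basis of $\mathcal H_i^\mu$.
- $q_j(t)$ is the monic greatest common divisor of all entries of $\Pi_jW_1,\dots,\Pi_jW_N$, and $q=q_1q_2$.
- $\mathcal O$ is the ring of real rational functions without a pole at any root of $q$.

The roots of $q_j$ are the hidden zeros of type $j$, so $t$ divides $q_1$. The multiplicity of a root is the least order there of $\Pi_jw$, taken over the vectors $w$ in the definition above. It does not depend on $\mu_0$.

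For a real subspace $E\subseteq\mathcal O$, define

$$\mathcal Z_j(E)=\sum_{i=1}^N\ \sum_{w\in\mathcal H_i^\mu\cap E^{m_i}}\langle\Pi_jw\rangle .$$

The *chain of $\mu$* is

$$R_0=\mathcal O,\qquad R_{k+1}=\big(\mathbb R+\mathcal Z_1(R_k)\big)\cap\big(\mathbb R+\mathcal Z_2(R_k)\big).\tag{3}$$

This is a greatest fixed point iteration, like the invariant subspace algorithms of geometric control [9].

By Lemma 1, the vectors in $\mathcal H_i^\mu\cap\mathcal O^{m_i}$ are the products $W_i\xi$ with $\xi$ over $\mathcal O$. Hence

$$\mathcal Z_j(h\mathcal O)=hq_j\mathcal O\qquad(h\in\mathcal O).\tag{4}$$

If $R$ is a subalgebra of $\mathcal O$, then $\mathcal Z_j(R)$ is an ideal of $R$. By induction, the $R_k$ are decreasing subalgebras and $q^k\mathcal O\subseteq R_k$. Thus $R_k$ is described by a subspace of $\mathbb R[t]/(q^k)$, and one step of (3) requires solving a finite linear system for each subsystem separately. The chain *stops* if $R_{k+1}=R_k$ for some $k$.

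**Theorem 1.** Assume that every $G_{zu}(\lambda,i)$ is of FNRR. There are integers $k_0$ and $n_0$, computable from $d$ alone, such that the following statements are equivalent.

1. The library is universally identifiable.
2. No $\mathcal H_i$ contains a nonzero constant vector, and no admissible $\mu$ has a chain that stops.
3. No $\mathcal H_i$ contains a nonzero constant vector, and $R_{k_0+1}\ne R_{k_0}$ for every admissible $\mu$ with $\deg\mu\le d$.
4. Every NDS over the library with at most $n_0$ subsystems is identifiable.

In particular, universal identifiability is decidable for such libraries when their system matrices have rational entries.

The proof is in the appendix.

If every $G_{yv}(\lambda,i)$ is of FNCR, then all $\mathcal H_i$ are zero and statement 2 holds trivially. This case is Zhou's theorem. The transpose of $H(\lambda,\Phi)$ is the TFM of the dual subsystems connected by $\Phi^T$. Applying Theorem 1 to the dual library therefore covers the case in which only the FNCR hypothesis is kept.

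The integer $n_0$ does not depend on $N$. For fixed $d$, statement 4 consists of polynomially many tests on tuples of subsystems. The first step of the chain already leads to a much simpler sufficient test.

**Corollary 1.** Assume that every $G_{zu}(\lambda,i)$ is of FNRR. Take $\mu=\lambda$ and $t=1/(\lambda-\mu_0)$ with any real $\mu_0$. Define $q_1$ as above, with $q_1=0$ if $\Pi_1$ vanishes on all $\mathcal H_i$. Let $K_i(t)$ be a polynomial matrix with the same rational row space as $G_{yv}(\lambda,i)$. Suppose that for each $i$ and each real vector $c$,

$$K_i(t)c\equiv0\pmod{q_1}\quad\Longrightarrow\quad c=0.\tag{5}$$

Then the library is universally identifiable.

*Proof.* By Lemma 4 it suffices to exclude a witness $w$. By (2), $v=\Psi\Pi_1w+c$ with $\Psi$ and $c$ real. Here $c=(I-\Psi(G_{zv}-A_{zv}))v$ is nonzero, because the matrix factor equals $I$ at infinity.

If $q_1=0$, then $v=c$. Otherwise, by Lemma 6, each block of $w$ is $W_i\xi$ with $\xi$ free of poles at the roots of $q_1$, so $v\equiv c\pmod{q_1}$. Each block of $v$ is annihilated by the corresponding $K_i$. A nonzero block of $c$ therefore contradicts (5). ◇

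Condition (5) says that the stacked coefficients of $K_i$ modulo $q_1$ form a matrix of FCR. It always holds for an FNCR subsystem, with $K_i=I$. If all $G_{zv}(\lambda,i)-A_{zv}(i)$ are $O(\lambda^{-r})$, then $t^r$ divides $q_1$. One sensor can then serve $r$ internal inputs, for example with $G_{yv}(\lambda,i)=[1\ \ \lambda^{-1}\ \cdots\ \lambda^{1-r}]$.

The next result is a partial converse of Zhou's theorem. It needs neither the FNRR hypothesis nor repeated subsystems. Call a subsystem *simply deficient* if $A_{zv}(i)=0$, its TFM $G_{yv}(\lambda,i)$ is not of FNCR, and, taken alone with $\mu=\lambda$, its only hidden zero is a simple one at infinity.

**Corollary 2.** An NDS containing $2d$ simply deficient subsystems is unidentifiable.

The proof is in the appendix.

For example, let $A_{zv}(i)=0$ and $A_{zx}(i)=I$, and let $A_{xv}(i)$ be of FCR. On $\mathcal H_i$ we have $(\lambda I-A_{xx}(i))z=A_{xv}(i)v$. If $\mathcal H_i\neq0$, this excludes finite hidden zeros and makes the one at infinity simple. So for these state coupled subsystems, the FNCR hypothesis is necessary for universal identifiability.

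## IV. Computational Limits and Dependence on Subsystem Parameters

The remaining rank hypothesis cannot be removed from Theorem 1. To show this, consider a finite system of equations in square matrices $X_1,\dots,X_r$ of a common size, each of the form

$$\sum_{k,l=0}^rc_{kl}X_kX_l=0,\qquad X_0=I,\quad c_{kl}\in\mathbb R.\tag{6}$$

Put $t=1/\lambda$, $\rho=r+1$ and $\ell=\rho^2$. Let $\mathcal S$ be the space of polynomials $\sum_{k,l=0}^r f_{kl}t^{k+\rho l}$ such that $f_{k0}=f_{0k}$ for all $k$, and $\sum c_{kl}f_{kl}=0$ for each equation (6). Let $\{\psi_\nu\}$ be a basis of $\mathcal S$.

Define a subsystem with scalar internal inputs labelled $\eta_0,\dots,\eta_r,\beta,\sigma_\nu$, scalar internal outputs labelled $\gamma_0,\dots,\gamma_r,\alpha$, and external signals $u_0,\dots,u_r$ and $y_0,\dots,y_r$. For $1\le k\le r$, set

$$
\begin{aligned}
z_{\gamma_0}&=u_0,\qquad z_{\gamma_k}=u_k+t^{\ell+k}v_\beta,\qquad
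z_\alpha=t^{2\ell}\Big(u_0+\sum_{l=1}^rt^{\rho l}v_{\eta_l}\Big),\\
y_0&=v_{\eta_0}+t^\ell v_\beta+t^{3\ell}\sum_\nu\psi_\nu(t)v_{\sigma_\nu},\qquad y_k=v_{\eta_k}.
\end{aligned}\tag{7}
$$

Attaching a chain of $4\ell$ delays or integrators to every input gives a realization with $A_{zv}=0$. For rational $c_{kl}$ it is computed in polynomial time.

**Theorem 2.** For every $n\ge1$, the NDS consisting of $n$ copies of (7) is unidentifiable if and only if the system (6) has a real solution of some size between $1$ and $n$.

The proof is in the appendix.

Recall that $\forall\mathbb R$ is the class of problems reducible in polynomial time to the truth of universal sentences over the reals. It contains coNP. Deciding that a rational system of quadratic equations has no real solution is complete for it [10].

**Corollary 3.** Without the two rank hypotheses, the following statements hold.

1. Universal identifiability is undecidable, even for one subsystem with rational system matrices.
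2. For each fixed $n\geq 1$, identifiability of an NDS with $n$ subsystems and rational system matrices is $\forall\mathbb R$-complete.
3. There is a subsystem, affine in one parameter $\theta$, whose NDS with $n$ copies is unidentifiable exactly when $\theta\in\{k^2-1:1\le k\le n\}$. Hence no bound $n_0$ depending only on $d$ exists.
4. For each $n$ there is a subsystem, affine in $\theta$, whose NDS with $n$ copies is identifiable exactly when $\theta<0$.

*Proof.* 1) Given a group presentation, introduce an unknown matrix for each generator, each inverse of a generator, and each prefix of a relator. Equations of the form (6) then express that these matrices define a representation. Add unknowns $Y_g$ and the equation $\sum_g(X_g-I)Y_g=I$, where $g$ runs over the generators. Every solution gives a nontrivial representation.

Conversely, a nontrivial finite quotient has a nonzero orthogonal representation without fixed vectors. In it the images of the matrices $X_g-I$ span the space, so suitable $Y_g$ exist. Now apply Lemma 3 and Theorem 2.

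2) An NDS is unidentifiable exactly when two distinct well-posed SCMs give the same Markov parameters up to twice the state dimension. With auxiliary variables for inverses and powers, this is an existential sentence of polynomial size.

For hardness, take a scalar quadratic system and regard its unknowns as matrices $X_k$. Add unknowns $E_{ab}$, $1\le a,b\le n$, with

$$E_{ab}E_{a'b'}=\delta_{ba'}E_{ab'},\qquad \sum_aE_{aa}=I,\qquad X_kE_{ab}=E_{ab}X_k,\tag{8}$$

where $\delta_{ba'}$ is the Kronecker symbol. A solution of size at most $n$ has size exactly $n$, and its $E_{ab}$ span all $n\times n$ matrices. The $X_k$ are then scalar. Thus such a solution exists exactly when the scalar system is solvable.

3) Take

$$[X_1,X_2]=2X_2,\qquad [X_1,X_3]=-2X_3,\qquad [X_2,X_3]=X_1,$$
$$X_1^2+2X_2X_3+2X_3X_2=\theta I.$$

The commutator equations define a representation of $\mathfrak{sl}_2$. Its complexification contains an irreducible one. The irreducible representation of dimension $k$ is defined over $\mathbb R$, and the left side of the last equation acts on it as $k^2-1$.

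4) Take $X_1^2=\theta I$ together with (8).

In 3) and 4), the coefficient $f_{11}$ occurs in only one of the equations defining $\mathcal S$, namely the one containing $\theta$. Solving for $f_{11}$ gives a basis of $\mathcal S$ that is affine in $\theta$. So $\theta$ enters the realization affinely, and only in the row for $y_0$. ◇

This affine dependence is a special case of the linear fractional parametrization in [1]. In statement 4, identifiability holds on one open half-line and fails on the other, which disproves the genericity conjecture for real parameters.

## V. A Numerical Example

For $\theta\ne0$, let $\Sigma_\theta$ be a subsystem with

$$G_{yv}=[1\ \ \lambda^{-1}],\qquad G_{zv}=[0\ \ \lambda^{-1}-\theta\lambda^{-2}],\qquad G_{zu}=1,\qquad G_{yu}=0.$$

Here $G_{yv}$ is not of FNCR, so Zhou's theorem does not apply. Neither do the two special cases of [1]. With $t=1/\lambda$, a minimal basis is $W=\mathrm{col}\{-t,\,1,\,t-\theta t^2\}$.

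For the library consisting of $\Sigma_\theta$ alone, $q_1=t(t-1/\theta)$ and $K=[1\ \ t]$. A nonzero polynomial $c_1+c_2t$ is not divisible by $q_1$. By Corollary 1, every NDS made of copies of $\Sigma_\theta$ is identifiable.

Now combine one subsystem with $\theta=1$ and one with $\theta=2$. Then $q_1=q_2=t$, so $R_1=R_0$ and the library is not universally identifiable. Indeed, the SCM

$$\Phi=\begin{bmatrix}-2&1\\ \varepsilon&0\\ -2&1\\ \varepsilon&0\end{bmatrix}$$

gives $y_1=y_2=u_2-2u_1$ for every $\varepsilon$.

This NDS has the same $G_{yv}$ and $G_{zu}$ as the identifiable NDS made of two copies of $\Sigma_\theta$. No condition on these two TFMs alone can therefore be necessary and sufficient. In particular, the unrestricted criterion stated as Corollary 1 in the arXiv version of [1] does not hold as stated.

## VI. Concluding Remarks

With one normal rank hypothesis, the libraries that produce only identifiable NDSs are characterized by the chain (3), and they can be recognized from NDSs of bounded size. With neither hypothesis, they cannot be recognized by any algorithm.

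The proof that $k_0$ and $n_0$ are computable gives no usable estimate for them, and finding one remains open. So does the complexity of testing one given NDS under one rank hypothesis. If the SCM is known to lie in a proper subset, the conditions of Theorem 1 and Corollary 1 remain sufficient, but need not be necessary.

## Appendix: Proof of Some Technical Results

Theorem 1 rests on four lemmas. The first two pass between witnesses and chains that stop. The other two bound the length of such a chain.

**Lemma A1.** If some NDS over the library has a nonconstant witness, then the chain of some admissible $\mu$ stops.

*Proof.* Let $w$ be the witness and put $E=\mathbb R+\langle w\rangle$. By Lüroth's theorem, $E$ generates a field $\mathbb R(\mu)$. After a real Möbius transformation, $\mu$ is a frequency variable. It is admissible by (2), since $E\ne\mathbb R$.

Lemma 6 gives $E\subseteq R_0$. If $E\subseteq R_k$, then $\langle\Pi_jw\rangle\subseteq\mathcal Z_j(R_k)$, and (2) gives $E\subseteq R_{k+1}$. Hence every $R_k$ contains the algebra $\mathcal A$ generated by $E$.

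Let $\overline{\mathcal A}$ be the integral closure of $\mathcal A$ in its fraction field $\mathbb R(\mu)$. The algebra $\mathcal A$ is a finitely generated domain of dimension one. By finiteness of normalization, $\overline{\mathcal A}$ is a Dedekind domain and $\dim_{\mathbb R}\overline{\mathcal A}/\mathcal A<\infty$. Also $\overline{\mathcal A}\subseteq\mathcal O$, because $\mathcal O$ is integrally closed.

The localizations of $\mathcal O$ at its finitely many maximal ideals are discrete valuation rings containing $\overline{\mathcal A}$. They are therefore localizations of $\overline{\mathcal A}$ at distinct maximal ideals. The Chinese remainder theorem gives $\overline{\mathcal A}+q^k\mathcal O=\mathcal O$. Since $R_k\supseteq\mathcal A+q^k\mathcal O$, we obtain

$$\dim\mathcal O/R_k\le\dim\overline{\mathcal A}/\mathcal A$$

for all $k$. So the chain stops. ◇

**Lemma A2.** Suppose that the chain of an admissible $\mu$ stops at $R$. Let $h$ be a nonzero polynomial whose roots are roots of $q$, with $h\mathcal O\subseteq R$. Let $\kappa\ge1$ bound the column degrees of all $W_i$. Put $D=\deg h+2\kappa$ and $E=R\cap\mathcal P_D$. Then

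$$E=\mathbb R+\mathcal Z_j(E),\qquad j=1,2,\tag{a.1}$$

and some NDS with at most $2D$ subsystems has a witness.

*Proof.* Fix $j$. List the entries of all the matrices $\Pi_jW_i$ as $b_0,b_1,\dots$. Let $d_l$ be the degree of the column of $W_i$ from which $b_l$ comes. The point $t=\infty$ is not a hidden zero, so by Lemma 1 we may assume $\deg b_0=d_0$.

Let $f\in\mathcal P_{2\kappa}$ be a multiple of $q_j$, and write $f=\sum_lf_lb_l$ with polynomials $f_l$. Reduce each $f_l$, $l\ge1$, modulo $b_0$, and absorb the quotients into $f_0$. Then $\deg f_l+d_l\le2\kappa$ for $l\ge1$. It follows that $\deg(f_0b_0)\le2\kappa$, so the same bound holds for $l=0$. Thus $hf_l$ times the column belonging to $b_l$ has its entries in $E$, and

$$hf\in\mathcal Z_j(E).\tag{a.2}$$

Now let $g\in E$. Since $R=\mathbb R+\mathcal Z_j(R)$, the function $g$ is a constant plus a sum of entries of vectors $\Pi_jW_i\xi$, where $\xi$ is over $\mathcal O$ and $W_i\xi\in R^{m_i}$. Replace each $\xi$ by the polynomial vector $\xi'$ of degree less than $\deg h$ that is congruent to it modulo $h\mathcal O$. Then $W_i\xi'\in E^{m_i}$.

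This changes $g$ by an element of $hq_j\mathcal O\cap\mathcal P_D$. Such an element has the form $hf$ treated in (a.2). Hence $g\in\mathbb R+\mathcal Z_j(E)$, which proves (a.1).

Since $\dim E/\mathbb R\le D$, for each $j$ at most $D$ vectors from the spaces $\mathcal H_i^\mu\cap E^{m_i}$ are needed to span $E$ in (a.1). The stack of the vectors chosen for $j=1,2$ satisfies (2). It is nonzero, because $E$ contains the nonconstant function $th$. ◇

The next lemma follows the known method of deriving computable bounds for power series solutions from model theory, as in [11].

**Lemma A3.** Let $f_1,\dots,f_k,g$ be integer polynomials in $(a,s,\xi)$, where $a$ and $\xi$ are vectors. One can compute an integer $c$ with the following property. For every real $a$, if the system

$$f_1=\dots=f_k=0,\qquad g\ne0$$

has a solution $\xi$ over $\mathbb R[[s]]$, then it has one for which $g$ has order at most $c$ in $s$.

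*Proof.* Consider the recursively axiomatized first order theory $T$ of the following structures. There is a Henselian valued field $\mathbb F$ of characteristic zero, with a distinguished subfield $\Bbbk$ of its valuation ring that maps onto the residue field. The value group is elementarily equivalent to $\mathbb Z$, and a distinguished element $s$ has the least positive value.

In any model, the Henselization $\mathbb F_0\subseteq\mathbb F$ of $\Bbbk(s)$ has the same residue field as $\mathbb F$. Its value group is $\mathbb Z\cdot\mathrm{val}(s)$, which is an elementary subgroup by Presburger's theorem. By Lemma 2, $\mathbb F_0\subseteq\mathbb F$ is an elementary extension of valued fields. So if $a$ is over $\Bbbk$ and the system is solvable in the valuation ring of $\mathbb F$, then it is solvable in that of $\mathbb F_0$. For the latter solution, $\mathrm{val}(g)$ is an ordinary integer multiple of $\mathrm{val}(s)$.

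By compactness, there is one integer $c$ for which $T$ implies the following sentence: for all $a$ over $\Bbbk$, solvability in the valuation ring implies solvability there with $\mathrm{val}(g)\le c\,\mathrm{val}(s)$. Such a $c$ is found by enumerating the proofs from $T$. The field $\mathbb R((s))$ with $\Bbbk=\mathbb R$ is a model of $T$. ◇

**Lemma A4.** There is an integer $k_0$, computable from $d$, with the following property. Suppose that no $\mathcal H_i$ contains a nonzero constant vector, and that the chain of an admissible $\mu$ stops at $R$. Then $h\mathcal O\subseteq R$ for a nonzero polynomial $h$ of degree at most $k_0$ whose roots are roots of $q$.

*Proof.* Call an element of some $\mathcal H_i^\mu\cap R^{m_i}$ an $R$-vector. Put $I_j=\mathcal Z_j(R)$. This is an ideal of $R$ that contains $q^k\mathcal O$ for some $k$, and $R=\mathbb R+I_j$. Write $I_j\mathcal O=p_j\mathcal O$, where $p_j$ is a monic polynomial whose roots are roots of $q$. By (4), $q_j$ divides $p_j$.

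*Step 1: $\deg p_j\le d$.* Assume $p_j\ne1$. If every $R$-vector had its entries in $p_j\mathcal O$, then (4) would give $I_1\subseteq p_jq_1\mathcal O$, and hence

$$I_j\subseteq(\mathbb R+p_jq_1\mathcal O)\cap p_j\mathcal O=p_jq_1\mathcal O.$$

This is impossible because $t$ divides $q_1$. Since $R\subseteq\mathbb R+p_j\mathcal O$, some $R$-vector is therefore congruent modulo $p_j$ to a nonzero constant vector $w^0$. For the corresponding $i$, the polynomial vector $M_i^\mu w^0$ is divisible by $p_j$. It is nonzero and has degree at most $d$, which proves the claim.

*Step 2: a system of equations of bounded size.* The ring $\mathcal O$ has finitely many primes, and a real vector space is not a finite union of proper subspaces. So there is $\tau_j\in I_j$ with $\tau_j\mathcal O=p_j\mathcal O$. Put

$$\tau=\tau_1\tau_2\in I_1\cap I_2,\qquad p=p_1p_2,\qquad e=\deg p.$$

Then $1\le e\le2d$, and $p$ has the same roots as $q$. Let $\widehat{\mathcal O}=\varprojlim\mathbb R[t]/(p^k)$ be the completion of $\mathcal O$, and denote closures in it by a hat.

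For $U\in\mathbb R[[s]][t]$ of degree less than $e$ in $t$, define

$$\mathcal B_U=\mathbb R[[s]][t]/(p-sU).$$

This algebra is free over $\mathbb R[[s]]$ with basis $1,\dots,t^{e-1}$. In these coordinates, multiplication is given by integer polynomials in the coordinates, in $s$, and in the coefficients of $p$ and $U$.

Suppose that $U$ is a unit of $\mathcal B_U$. Then $s\mathcal B_U=p\mathcal B_U$, so $\mathcal B_U=\mathbb R[t]+p^k\mathcal B_U$ for all $k$. The natural map $\mathbb R[t]/(p^k)\to\mathcal B_U/s^k\mathcal B_U$ is thus onto, and both sides have dimension $ek$. Therefore

$$\mathcal B_U\cong\widehat{\mathcal O}\quad\text{as }\mathbb R[t]\text{-algebras}.\tag{a.3}$$

One such $U$ makes $s$ correspond to $\tau$. Indeed, $\tau\widehat{\mathcal O}=p\widehat{\mathcal O}$, so $\widehat{\mathcal O}$ is free over $\mathbb R[[\tau]]$ with basis $1,\dots,t^{e-1}$. Take for $U$ the expansion of the unit $p/\tau$ in this basis.

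The closure $\widehat I_j$ is an $\mathbb R[[\tau]]$-submodule of finite codimension, hence free of rank $e$. Also $I_j+\tau\widehat I_j=\widehat I_j$, since $\tau\widehat I_j$ is open. By Nakayama's lemma, $\widehat I_j$ has a basis $\zeta_{j1},\dots,\zeta_{je}$ in which $\zeta_{jl}$ is an entry of $\Pi_jw_{jl}$ for some $R$-vector $w_{jl}$.

Write $F_j=\sum_l\mathbb R[[s]]\zeta_{jl}$. The following conditions now hold in $\mathcal B_U$.

- (i) $U$ is a unit.
- (ii) Each $w_{jl}$ is annihilated by the matrix $M_i^\mu$ of its subsystem.
- (iii) For $j=1,2$, we have $s\in F_j$, and each entry of each of the $2e$ vectors is congruent modulo $F_j$ to a specified real number.
- (iv) The determinant $g$ of the coordinates of $\zeta_{11},\dots,\zeta_{1e}$ is nonzero.

This is a system of the form in Lemma A3. Its unknowns are the coordinates of $U$, of $U^{-1}$ and of the $w_{jl}$, together with the coefficients expressing membership in $F_j$. Its real parameters are the coefficients of $p$, those of the at most $2e$ pairs $M_i^\mu$, $A_{zv}(i)$ involved, and the numbers in (iii).

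For given $d$, only finitely many systems of integer polynomials arise in this way, and they can be listed. Let $c$ be the largest of their bounds from Lemma A3. Then (i)–(iv) have a solution with the same real parameters for which $g$ has order at most $c$. Mark this solution with primes.

*Step 3: the new solution lies in every $\widehat R_k$.* By (a.3), regard the primed objects as lying in $\widehat{\mathcal O}$, with $s$ corresponding to an element $\tau'$. By (iii), each space $\mathbb R+F_j'$ is an $\mathbb R[[\tau']]$-module containing all entries of all $2e$ vectors. So it contains both $F_1'$ and $F_2'$, and

$$E':=\mathbb R+F_1'=\mathbb R+F_2'.$$

The adjugate formula gives $F_1'\supseteq g'\widehat{\mathcal O}\supseteq p^c\widehat{\mathcal O}$.

Clearly $E'\subseteq\widehat R_0$. Assume that $E'\subseteq\widehat R_k$, and let $f\in\mathbb R[[\tau']]$. The vector $fw'_{jl}$ has its entries in $E'$. By (ii) and flatness of completion, it equals $W_i\xi$ with $\xi$ over $\widehat{\mathcal O}$.

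Approximate $\xi$ by vectors over $\mathcal O$. Since $q^k\mathcal O\subseteq R_k$, the space $\widehat R_k$ is open and $\widehat R_k\cap\mathcal O=R_k$. Hence $fw'_{jl}$ is a limit of vectors in $\mathcal H_i^\mu\cap R_k^{m_i}$. It follows that $E'$ lies in the closure of $\mathbb R+\mathcal Z_j(R_k)$ for $j=1,2$. Both of these spaces contain $q^{k+1}\mathcal O$, so the intersection of their closures is $\widehat R_{k+1}$. This completes the induction.

Thus $p^c\mathcal O\subseteq R_k$ for every $k$. Take $h=p^c$ and $k_0=2dc$. ◇

**Proof of Theorem 1.** Take $k_0$ from Lemma A4, and put $n_0=2(k_0+2d^2)$. Statement 1 clearly implies statement 4.

Assume statement 4. A nonzero constant vector in $\mathcal H_i$ would be a witness for $\Sigma_i$ alone, so there is none. If a chain stopped, Lemma A4 and Lemma A2, with $\kappa=d^2$, would give a witness for an NDS with at most $n_0$ subsystems. Lemma 4 excludes this. So statement 2 holds.

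Assume statement 2. By Lemma 4, an unidentifiable NDS would have a witness. This witness cannot be constant, so by Lemma A1 some chain would stop. So statement 1 holds.

Statement 2 clearly implies statement 3. For the converse, suppose that no $\mathcal H_i$ contains a nonzero constant vector, and that the chain of an admissible $\mu$ stops at $R$. Lemma 5 gives $\deg\mu\le d$, and Lemma A4 gives $\dim\mathcal O/R\le k_0$. The chain decreases strictly until it stops, so $R_{k_0+1}=R_{k_0}$ and statement 3 fails.

Finally, statement 4 is a finite conjunction of first order sentences over the reals. For rational data, Tarski's algorithm decides it. ◇

**Proof of Corollary 2.** The space $\mathcal H_i$ is the image, under a constant linear map, of the kernel of the pencil

$$\begin{bmatrix}\lambda I-A_{xx}(i)&-A_{xv}(i)\\ C_x(i)&C_v(i)\end{bmatrix}.$$

By the Kronecker canonical form, the column minimal indices of this pencil are at most $\dim x_i\le d$. So with $t=1/\lambda$ we may take $\kappa=d$.

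For a simply deficient subsystem taken alone, $q_1=q_2=t$, and hence $R_1=\mathbb R+t\mathcal O=R_0$. Lemma A2 with $h=1$ shows that the entries of the $z$-parts of the vectors in $\mathcal H_i\cap\mathcal P_{2d}^{m_i}$ span $\mathcal P_{2d}$ modulo constants.

Go through the $2d$ simply deficient subsystems. From each, choose one such vector that enlarges the span obtained so far, until all of $\mathcal P_{2d}/\mathbb R$ is reached. This space has dimension $2d$, so there are enough subsystems. Assign the zero vector to all remaining subsystems. The resulting stack is a witness, and Lemma 4 applies. ◇

**Proof of Theorem 2.** Group the signals of the $n$ copies by label. Then (7) holds for signals of dimension $n$, and an SCM consists of $n\times n$ blocks $\Phi_{ab}$, where $a$ is an input label and $b$ an output label. Every SCM is well-posed.

Suppose that (6) has a solution of size $n'\le n$. Pad $X_1,\dots,X_r$ with zeros to size $n$, and put $X_0=I_n$ and $Y=\mathrm{diag}\{I_{n'},0\}$. Every entry of $\sum_{k,l}t^{k+\rho l}X_kYX_l$ lies in $\mathcal S$. So this matrix equals $\sum_\nu\psi_\nu S_\nu$ for some real matrices $S_\nu$. Set

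$$\Phi_{\eta_0\gamma_k}=\Phi_{\eta_k\gamma_0}=X_k\ \ (k\ge1),\qquad \Phi_{\beta\alpha}=\varepsilon Y,\qquad \Phi_{\sigma_\nu\gamma_0}=-\varepsilon S_\nu,$$

with all other blocks zero. Substitution into (7) gives $y_k=X_ku_0$ for $k\ge1$, and

$$y_0=\sum_{k\ge1}X_ku_k+\varepsilon t^{3\ell}\Big(\sum_{k,l}t^{k+\rho l}X_kYX_l-\sum_\nu\psi_\nu S_\nu\Big)u_0=\sum_{k\ge1}X_ku_k.$$

The TFM does not depend on $\varepsilon$, so the NDS is unidentifiable.

Conversely, suppose that $\Phi_1\ne\Phi_2$ give the same TFM, and put $\Delta=\Phi_1-\Phi_2$. By (1), $L\Delta Q=0$, where $L$ and $Q$ are the power series in $t$ determined by

$$L=G_{yv}+L\Phi_2G_{zv},\qquad Q=G_{zu}+G_{zv}\Phi_1Q.\tag{a.4}$$

Let $L_a$ be the block columns of $L$, let $Q_b$ be the block rows of $Q$, and let $e_0,\dots,e_r$ be the block unit columns. From (7) and (a.4), for $0\le k\le r$,

$$L_{\eta_k}=e_k+O(t^\ell),\qquad L_\beta=t^\ell(e_0+O(t)),\qquad L_{\sigma_\nu}=t^{3\ell}\psi_\nu e_0,$$
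$$Q_{\gamma_k}=e_k^T+O(t^\ell),\qquad Q_\alpha=t^{2\ell}(e_0^T+O(t)).$$

Put $X_0=X_0'=I$. For $k\ge1$, put $X_k=(\Phi_2)_{\eta_0\gamma_k}$ and $X_k'=(\Phi_1)_{\eta_k\gamma_0}$. Substituting the above expansions into (a.4) gives

$$e_0^TL_\beta=t^\ell\Big(\sum_kt^kX_k+O(t^\ell)\Big),\qquad Q_\alpha e_0=t^{2\ell}\Big(\sum_lt^{\rho l}X_l'+O(t^\ell)\Big).\tag{a.5}$$

Consider in turn the coefficients of $t^0$, $t^\ell$ and $t^{2\ell}$ in $\sum_{a,b}L_a\Delta_{ab}Q_b=0$. They show that all $\Delta_{\eta_k\gamma_l}$, then all $\Delta_{\beta\gamma_l}$, and then all $\Delta_{\eta_k\alpha}$ vanish. With $Y=\Delta_{\beta\alpha}$, there remains

$$L_\beta YQ_\alpha+t^{3\ell}e_0\sum_\nu\psi_\nu\Big(\sum_l\Delta_{\sigma_\nu\gamma_l}Q_{\gamma_l}+\Delta_{\sigma_\nu\alpha}Q_\alpha\Big)=0.\tag{a.6}$$

Suppose that $Y=0$. Divide (a.6) by $t^{3\ell}$ and reduce modulo $t^\ell$. The $\psi_\nu$ are independent and have degree less than $\ell$, so all $\Delta_{\sigma_\nu\gamma_l}$ vanish. Since $Q_\alpha e_0$ is nonsingular over $\mathbb R(t)$, all $\Delta_{\sigma_\nu\alpha}$ then vanish too. This contradicts $\Delta\ne0$. Hence $Y\ne0$.

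Now take the $(0,0)$ block of (a.6), divide by $t^{3\ell}$, and reduce modulo $t^\ell$. By (a.5),

$$\sum_{k,l}t^{k+\rho l}X_kYX_l'=-\sum_\nu\psi_\nu\Delta_{\sigma_\nu\gamma_0}.$$

This is an exact equality, because both sides have degree less than $\ell$. So every entry of the left side lies in $\mathcal S$. By the definition of $\mathcal S$, we have $X_kY=YX_k'$ for all $k$, and

$$\sum_{k,l}c_{kl}X_kX_lY=\sum_{k,l}c_{kl}X_kYX_l'=0$$

for each equation (6). The image of $Y$ is therefore invariant under all $X_k$, and their restrictions to it solve (6). Its dimension is between $1$ and $n$. ◇
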